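# Optimal Streaming Approximation for Almost Fair $k$-Center Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

In fair $k$-center clustering, the data are divided into $m$ demographic groups, each with a quota on the centers it may supply. The best ratio known for one pass over a general metric is $5+\eta$, for any $\eta>0$. This paper determines what can be gained when the quotas may be exceeded by $\epsilon k$ in total. For every fixed $\epsilon>0$, we give a randomized one-pass algorithm with ratio $4+\eta$. It opens at most $k$ centers, accepts any arrival order, and uses memory polynomial in $m$ and $k$. Its post-streaming stage takes time exponential in $k$. The ratio is optimal: for small constant $\epsilon$, beating $4$ requires $2^{\Omega(\sqrt k/\log k)}$ bits, even for two groups with equal quotas. Furthermore, both the slack and the superpolynomial time are needed, even when the points arrive sorted by group. With polynomial memory, no algorithm beats $5$ if the total excess is $o(k/\log^2k)$, and for small constant $\epsilon$ no polynomial-time algorithm beats $5$ unless $\mathrm{NP}=\mathrm{RP}$.

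## 1 Introduction

Fair $k$-center clustering models the choice of a demographically balanced summary of a dataset (Kleindessner, Awasthi, and Morgenstern 2019). Given groups $S_1,\dots,S_m$ in a metric space, one picks at most $k_l$ centers from each $S_l$ so that every point is close to a center. Offline, ratio $3$ is achievable. With one pass and limited memory, the best known ratio is $5+\eta$ (Guo et al. 2025).

Guo et al. also explore a way around the ratio $5$. For *semi-structured* streams, in which the groups arrive one after another, they obtain $3+\eta$ for two groups and announce $4$ for general $m$. We study a different way around it. Quotas usually express target proportions, so a summary that misses them by a small fraction of $k$ may be acceptable. We show that such slack lowers the optimal ratio from $5$ to exactly $4$, whereas sorting by group does not lower it for general $m$.

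### 1.1 Related Work

**Offline fair $k$-center.** Ratio $3$ follows from the matroid center algorithm of Chen et al. (2016), and Jones, Nguyen, and Nguyen (2020) gave a faster algorithm. Improving on $3$ is NP-hard, already for two groups with positive quotas (Thejaswi 2026).

**Streaming algorithms.** Kale (2019) obtained one-pass ratios $17+\eta$ in polynomial time and $7+\eta$ with exhaustive post-processing. The polynomial-time ratio was lowered to $7+\eta$ by Lin, Guo, and Jia (2024) and to $5+\eta$ by Guo et al. (2025). Smaller ratios are known with two passes (Kale 2019; Chiplunkar, Kale, and Ramamoorthy 2020), in doubling metrics (Ceccarello, Pietracaprina, and Pucci 2024), and in Euclidean space (Lin et al. 2026).

**Streaming lower bounds.** Beating $2$ takes linear memory even without quotas (Guha 2009). With many groups, any constant ratio takes $\Omega(k^2)$ bits (Kale 2019). Chiplunkar et al. proved a barrier at $4$ for a restricted class of distributed algorithms, which does not apply to streams.

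### 1.2 Our Contributions

The *excess* of a center set is the total amount by which it exceeds the quotas. Our results are the following.

- A one-pass algorithm with ratio $4+\eta$, at most $k$ centers and excess at most $\epsilon k$. For fixed $\epsilon$ and $\eta$, it stores $(mk)^{O(1)}\log\alpha$ points, where $\alpha$ is the aspect ratio (Thm. 1 and Cor. 1).
- A matching unconditional lower bound of $4$, for two groups with equal quotas and excess $\Omega(k)$ (Thm. 2).
- Two lower bounds of $5$ on semi-structured streams. One is unconditional and allows excess $o(k/\log^2k)$ (Thm. 3). The other concerns polynomial time and allows excess $\Omega(k)$ (Thm. 4).

For general $m$ and polynomial memory, the optimal one-pass ratios are therefore:

| | exact quotas | excess $\epsilon k$, small constant $\epsilon$ |
|---|---|---|
| polynomial time | $5$ | $5$, unless $\mathrm{NP}=\mathrm{RP}$ |
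| unrestricted time | $5$ | $4$ |

In particular, the ratio $4$ announced by Guo et al. for semi-structured streams is impossible with exact quotas and polynomial memory. We have not examined the full version to which they defer that claim. Their theorems for $m=2$ are unaffected.

## 2 Preliminary and Algorithmic Framework

Let $S=S_1\cup\dots\cup S_m$ consist of $n$ points in disjoint groups, with metric $d$ and quotas $k_1+\dots+k_m=k$. Write $B(x,\rho)$ for the closed ball of radius $\rho$ around $x$. For $C\subseteq S$, let
$$\mathrm{cost}(C)=\max_{x\in S}d(x,C),\qquad \mathrm{ex}(C)=\sum_{l=1}^m\max\{0,|C\cap S_l|-k_l\}.$$
The benchmark $r^*$ is always the least cost of a set with excess zero. An algorithm has *ratio $\rho$ and excess $t$* if, on every fixed stream, with probability at least $2/3$ it outputs a set of points $C\subseteq S$ with $\mathrm{cost}(C)\le\rho r^*$ and $\mathrm{ex}(C)\le t$. *Polynomial memory* means a number of points and bits polynomial in $k$, $m$, $\log n$ and $\log\alpha$.

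### 2.1 Algorithmic Framework

Fix a guess $r$ for $r^*$. Following Guo et al., we keep a $2r$-independent center set $\Gamma_l$ for each group: an arriving point of $S_l$ is added if its distance to $\Gamma_l$ exceeds $2r$. We keep one more such set $\Gamma$ for all of $S$ and call its members *pivots*. If $r\ge r^*$, each of these sets has at most one point in each optimal cluster.

These sets already give cost $5r$ in polynomial time, by a matching step like that of Lin et al. (2026). Match each pivot to a group $l$ such that $\Gamma_l$ has a point within $3r$ of it, using group $l$ at most $k_l$ times, and open those points. The groups of the pivots' optimal centers form such a matching.

To do better, the algorithm needs evidence that the discarded points are covered. It has two stages.

- **Streaming stage.** Reserve a small random set of pivots as centers. For each pivot, record short lists of balls that cover those of its points which the reserve does not serve.
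- **Post-streaming stage.** Search the stored points for a center set whose cost these lists certify.

### 2.2 The Streaming Stage

For $\epsilon\in(0,1]$, set
$$p=\epsilon/16,\qquad L=\lceil256/\epsilon^2\rceil,\qquad G=\lceil4/\epsilon\rceil .$$
The algorithm keeps a *reserve* $Z\subseteq\Gamma$. For each pivot $\gamma$ and each *generation* $g\in[G]$, it keeps a family $\mathcal T_g(\gamma)$ of lists of balls. It also keeps sets of *witnesses* $\emptyset=W_0\subseteq W_1\subseteq\dots\subseteq W_G$ and *substitutes* $\mathrm{sub}(A,l)$. The lists grow like the standard bounded search tree for hitting set. The substitutes extend the replacement points of Guo et al. from single points to small sets.

> **Algorithm 1: Streaming stage.** All sets start empty. **Upon** each arriving $x\in S_l$ **do**
>
> 1. If $d(x,\Gamma_l)>2r$, add $x$ to $\Gamma_l$.
> 2. If $d(x,\Gamma)>2r$, add $x$ to $\Gamma$, add it to $Z$ independently with probability $p$, and let each $\mathcal T_g(x)$ consist of the empty list.
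> 3. Abort if $|\Gamma|>k$ or $|\Gamma_l|>k$. Let $\pi(x)$ be the oldest pivot within $2r$ of $x$.
> 4. For each $A\subseteq W_G\cap B(x,r)$ with $1\le|A|\le L$, set $\mathrm{sub}(A,l)=x$ if it is still undefined.
> 5. If $d(x,Z)\le4r$, go to the next point. Otherwise call $x$ *live*.
> 6. For each $g\in[G]$, delete every list in $\mathcal T_g(\pi(x))$ none of whose balls contains $x$. For each deleted list with fewer than $L$ balls, add $x$ to $W_g,\dots,W_G$ and insert all extensions of the list by one ball that contains $x$ and has one of these forms:
>    - $B(x,2r)$;
>    - $B(w,2r)$ with $w\in W_{g-1}$;
>    - $B(f,3r)$ with $f\in\Gamma_1\cup\dots\cup\Gamma_m$.

**Lemma 1.** *The memory and update time of Alg. 1 are at most $(mk+1)^{c(\epsilon)}$, where $c(\epsilon)=(2/\epsilon)^{O(1/\epsilon)}$.*

*Proof.* Let $b_g=mk+|W_{g-1}|+1$, evaluated at the end of the run. The lists that ever belong to $\mathcal T_g(\gamma)$ form a tree of depth at most $L$ and branching at most $b_g$. This tree has at most $b_g^L$ internal nodes, and each creates at most one witness. Hence
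$$b_{g+1}\le b_g+kb_g^L\le b_g^{L+1},$$
so $b_{G+1}\le(mk+1)^{(L+1)^G}$. There are at most $kGb_G^{L+1}$ lists and $mb_{G+1}^L$ substitutes. An update takes time polynomial in these numbers. ∎

## 3 Post-streaming Stage of Almost Fair $k$-Center

### 3.1 Overview of Post-streaming Stage

**Definition 1** (certified set). A set $C$ of stored points is *certified* if:

1. $|C|\le k$, $\mathrm{ex}(C)\le\epsilon k$ and $Z\subseteq C$;
2. for each $\gamma\in\Gamma\setminus C$, some final family $\mathcal T_g(\gamma)$ has a list in which every ball $B(y,\rho)$ satisfies $d(y,C)+\rho\le4r$.

The post-streaming stage tries all sets of at most $k$ stored points and returns a certified one if it finds any.

**Lemma 2.** *For every $r$, a certified set has cost at most $4r$.*

*Proof.* A point that is not live is within $4r$ of $Z\subseteq C$. A point $x$ with $\pi(x)\in C$ is within $2r$ of $C$. Finally, Step 6 maintains the invariant that every list in $\mathcal T_g(\gamma)$ covers all live points $x$ seen so far with $\pi(x)=\gamma$. So Cond. 2 handles the remaining points. ∎

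It remains to show that a certified set is likely to exist when $r\ge r^*$. Fix an optimal partition of $S$ into at most $k$ clusters $O_i$, with centers $c_i\in S_{l(i)}$. Each cluster has diameter at most $2r$.

### 3.2 The Effect of the Reserve

Say that $O_i$ *touches* a pivot $\gamma$ if some live $x\in O_i$ has $\pi(x)=\gamma$. A pivot is *heavy* if more than $L$ clusters touch it. A cluster is *bad* if it contains a reserved pivot, contains a heavy pivot, or touches more than $L$ pivots.

**Lemma 3.** *If $r\ge r^*$, then with probability at least $3/4$ at most $3\epsilon k/4$ clusters are bad.*

*Proof.* The run does not abort, and $\Gamma$ and $\pi$ do not depend on the random choices. Fix $O_i$, and let $\gamma_1,\gamma_2,\dots$ be the distinct values of $\pi$ on $O_i$, in order of first occurrence.

Suppose that $\gamma_a\in Z$, and let $x$ be the first point of $O_i$ with $\pi(x)=\gamma_a$. Every point of $O_i$ is within $2r$ of $x$, and hence within $4r$ of $\gamma_a$. So no point of $O_i$ from $x$ onward is live. It follows that $O_i$ touches $\gamma_b$ only if none of $\gamma_1,\dots,\gamma_b$ is reserved. The expected number of pivots it touches is thus at most $\sum_{b\ge1}(1-p)^b\le1/p$.

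There are at most $k/p$ touching pairs in expectation. Hence the expected number of bad clusters is at most
$$pk+\frac{2k}{pL}\le\frac{3\epsilon k}{16}.$$
Markov's inequality completes the proof. ∎

### 3.3 Processing of the Three Cases

A point of $\Gamma_{l(i)}$ near $c_i$ can certify the points of $O_i$ that arrive after $c_i$. A substitute can certify those that arrive earlier. We can afford only one center per cluster, however, and switching one cluster to a substitute may create early witnesses in others. The generations let us cut this chain of switches where it is cheap, as in the shifting technique of Baker (1994).

Call $O_i$ *anchored in generation $g$* if some point of $O_i\cap W_g$ arrives strictly before $c_i$. This property is monotone in $g$. So we can fix $g\in[G]$ such that at most $k/G\le\epsilon k/4$ clusters are anchored in generation $g$ but not in generation $g-1$. Each cluster falls into exactly one case:

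1. It is bad, or it is anchored in generation $g$ but not in generation $g-1$.
2. It is not bad and is anchored in generation $g-1$. Fix $w_i\in O_i\cap W_{g-1}$ arriving before $c_i$.
3. It is not bad and is not anchored in generation $g$. Fix $f_i\in\Gamma_{l(i)}$ that is within $2r$ of $c_i$ and arrives no later than $c_i$.

**Lemma 4.** *If $r\ge r^*$ and at most $3\epsilon k/4$ clusters are bad, then a certified set exists.*

*Proof.* At most $\epsilon k$ clusters fall into Case (1).

For each pivot $\gamma$ that is not heavy, we follow one list of $\mathcal T_g(\gamma)$ through the stream, starting from the empty list. Whenever a live point $x\in O_i$ causes the current list to be deleted, we pass to an extension by a ball containing all of $O_i$. Each cluster therefore causes at most one extension. At most $L$ clusters touch $\gamma$, so the deleted list always has fewer than $L$ balls, and $x$ joins $W_g$. We choose the ball as follows.

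- In Case (1), use $B(x,2r)$.
- In Case (2), use $B(w_i,2r)$ if $w_i$ arrived before $x$, and $B(x,2r)$ otherwise. Either way, the center of the ball arrives before $c_i$.
- In Case (3), $x$ cannot arrive before $c_i$, because $x\in W_g$. So $f_i$ is already stored, and we use $B(f_i,3r)$.

Each of these balls contains $O_i$ and is allowed in Step 6.

Let $A_i$ be the set of centers of the radius-$2r$ balls used for $O_i$, over all the followed lists. Then $A_i\subseteq O_i\cap W_g$. We build $C$ by choosing at most one point per cluster.

- In Case (1), choose the pivot in $O_i$ if there is one. Otherwise choose any point of $A_i$, if $A_i\ne\emptyset$. The chosen point is within $2r$ of every point of $A_i$.
- In Case (2), $O_i$ touches at most $L$ pivots, so $|A_i|\le L$. All points of $A_i$ precede $c_i$ and are within $r$ of it. If $A_i\neq\emptyset$, then $\mathrm{sub}(A_i,l(i))$ is defined once $c_i$ has been processed, and we choose it. It is within $r$ of every point of $A_i$.
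- In Case (3), choose $f_i$.

We have $|C|\le k$. In Cases (2) and (3), the chosen point has the same group as $c_i$, so $\mathrm{ex}(C)\le\epsilon k$. A cluster contains at most one pivot, so $C$ contains all reserved and all heavy pivots. On each followed list, the center of every radius-$3r$ ball belongs to $C$, and the center of every radius-$2r$ ball is within $2r$ of $C$. Hence $C$ is certified. ∎

Lemmas 1–4 give the following.

**Theorem 1.** *Given $r\ge r^*$ and $\epsilon\in(0,1]$, the algorithm returns, with probability at least $3/4$, a set $C$ with $|C|\le k$, $\mathrm{ex}(C)\le\epsilon k$ and $\mathrm{cost}(C)\le4r$. It uses one pass, memory $(mk+1)^{c(\epsilon)}$, and post-streaming time $(mk+1)^{O(c(\epsilon)k)}$.*

As usual, suppose that the nonzero distances lie in a known interval $[d_0,\alpha d_0]$, with $\alpha\ge2$. Run the algorithm in parallel for $r=0$ and for $r=d_0(1+\eta/4)^j$, up to the first value that reaches $\alpha d_0$. Return the certified set found for the smallest $r$. Since Lem. 2 holds for every guess, we obtain:

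**Corollary 1.** *For all $\epsilon,\eta\in(0,1]$, there is a one-pass algorithm with ratio $4+\eta$ and excess $\epsilon k$ that opens at most $k$ centers and uses memory $O\big((mk+1)^{c(\epsilon)}\eta^{-1}\log\alpha\big)$.*

## 4 Optimality of Ratio 4

In the lower bounds, the algorithm knows the ambient metric space and has free random bits. We count only the $s$ bits it retains between arrivals. We do not require $|C|\le k$.

### 4.1 Planted Streams

Each ambient space comes from a graph. A point is a vertex together with a *tag* in $[100k]$, which is $1$ unless specified. Points at different vertices have their graph distance, truncated at $5$. Distinct points at the same vertex have distance $1$. This defines a metric.

A stream consists of three blocks and a tail. Draw $J=(J_1,J_2,J_3)$ uniformly from $[R]^3$, and draw a *secret* $\xi$ independently. Block $j$ is a function of $J_1,\dots,J_{j-1}$ and of symbols $X^j_1,\dots,X^j_R$. The tail is a function of $J$. We compare two experiments.

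- In the *neutral* experiment, each $X^j_i$ is drawn from a distribution $\mu_j$, independently of everything else. The secret is then independent of $J$ and the output $C$ jointly.
- In the *planted* experiment, $X^j_{J_j}$ is overwritten by a function $Y_j$ of $(J,\xi)$. We require that $Y_j$ has law $\mu_j$ and is independent of $(J_1,\dots,J_j)$. The points generated by the overwritten symbols are *special*.

Every $\mu_j$ below is uniform. The next lemma is the standard information argument for the index problem (Kremer, Nisan, and Ron 1999), chained in the manner of Cormode, Dark, and Konrad (2019).

**Lemma 5.** *The probability of any event determined by $(C,J,\xi)$ differs between the two experiments by at most $3\sqrt{s/R}$.*

*Proof.* Fix the algorithm's random bits. Make the blocks neutral one at a time, in the order $1,2,3$. At step $j$, condition on the earlier indices and symbols, and let $\Pi$ be the memory state after block $j$.

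Before the step, $(\Pi,J_j,Y_j)$ is distributed as $(\Pi(X),I,X_I)$, where $X\sim\mu_j^R$ and $I$ is an independent uniform index. After the step, $X_I$ is replaced by an independent sample from $\mu_j$. The coordinates of $X$ are independent, so $\sum_i\mathrm I(\Pi;X_i)\le s$. By Pinsker's inequality and concavity, the two laws have total variation distance at most $\sqrt{s/R}$.

Given $(J_j,Y_j)$, the secret and the later indices and symbols are independent of $\Pi$, and they have the same conditional law in both cases. Together with $\Pi$, they determine the rest of the run. So each step changes the law of $(C,J,\xi)$ by at most $\sqrt{s/R}$. ∎

The secret always includes a uniform tag $\theta$. Say that $C$ *reveals the tag* if $|C|\le2k$ and some point of $C$ has tag $\theta$. In the neutral experiment, this has probability at most $1/50$. Note that excess at most $k$ implies $|C|\le2k$.

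### 4.2 Selectors That Avoid Each Other

The main difficulty is that the algorithm may place $\Omega(k)$ centers anywhere. For every such choice, the stream must contain a point far from all of them. The stream must also be short enough that $\log n$ is polynomial in $k$. The following construction achieves both.

Given words $\sigma_1,\dots,\sigma_R\in\{0,1\}^K$, an *$a$-selector* is a function $z:[R]\setminus\{a\}\to[K]$ such that $\sigma_{a'}$ and $\sigma_a$ differ at coordinate $z(a')$ for every $a'\ne a$. Two selectors *avoid* each other if they differ at every argument where both are defined.

**Lemma 6.** *For infinitely many $K$, there are $R=2^{\Omega(\sqrt K/\log K)}$ words and sets $\mathcal Z_a$ of $a$-selectors, of total size $2^{K^{O(1)}}$, with the following property. Take any $a\in[R]$, any collection of at most $K/96$ selectors $z_i\in\bigcup_{a'}\mathcal Z_{a'}$, and any $I\subseteq[K]$ with $|I|\le K/96$. Then some $z\in\mathcal Z_a$ avoids every $z_i$ and takes no value in $I$.*

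The proof combines list recovery for a random code with the use of lines as a cover-free family, as in Linial's (1992) coloring algorithm.

*Proof.* Let $q$ be a large power of two, and let $b$ be the least power of two with $b\ge8\ln(4q^2)$. Put
$$K=3q^2,\quad Q=4q^2,\quad N=q^2/b,\quad \kappa=\lfloor q/(8b)\rfloor,\quad R=2^\kappa .$$
A Hamming ball of radius $b/4$ holds at most an $e^{-b/8}\le 1/Q$ fraction of $\{0,1\}^b$. So we can greedily choose $\Phi\subseteq\{0,1\}^b$ with $|\Phi|=Q$ and pairwise distances at least $b/4$.

Split $[K]$ into parts $P_1,P_2,P_3$ of size $q^2$. Cut $P_1$ into $N$ *segments* of length $b$. Identify $P_2$ with the plane $\mathbb F_q^2$, and consider its $q^2$ non-vertical lines. Each point lies on $q$ of these lines, and two lines share at most one point. Distribute the lines among the segments, $b$ to each, and write $\mathrm{seg}(u)$ for the segment of line $u$.

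*The words.* Draw the $R$ words independently. Each has an independent uniform element of $\Phi$ on every segment, uniform bits on $P_2$, and a copy of those bits on $P_3$. A word *matches* a pair $(j,\phi)\in[N]\times\Phi$ if it equals $\phi$ on segment $j$. For large $q$, we can fix words with two properties:

- (i) Any two words differ in at least $q/4$ coordinates of every line, and hence in at least $q^2/4$ coordinates of $P_3$.
- (ii) For every set $A$ of at most $q^2$ pairs, fewer than $NQ$ words match $\kappa$ or more pairs of $A$.

Indeed, (i) fails with probability at most $R^2q^2e^{-q/8}=o(1)$. A word matches $\kappa$ pairs of a given $A$ with probability at most $(q^2/Q)^\kappa=4^{-\kappa}$. So (ii) fails with probability at most $2^{NQ}R^{NQ}4^{-\kappa NQ}=o(1)$.

*The selectors.* An $a$-selector $z$ belongs to $\mathcal Z_a$ if there are a line $u$, a set $A$ of at most $q^2$ pairs, and a set $I\subseteq[K]$ such that these rules hold for every $a'\neq a$:

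1. If $\sigma_{a'}$ and $\sigma_a$ differ on $\mathrm{seg}(u)$, then $z(a')$ lies in that segment and depends only on the restriction of $\sigma_{a'}$ to it.
2. Otherwise, if $\sigma_{a'}$ matches fewer than $\kappa$ pairs of $A$, call a line $u'\ne u$ *blocked* when $\mathrm{seg}(u')$ is the segment of a matched pair. Then $z(a')$ is the first coordinate of $u\setminus I$ at which the two words differ and which lies on no blocked line.
3. In the remaining case, $z(a')\in P_3$.

Such a selector is determined by $a,u,A,I$, at most $Q$ values for Rule 1, and, by (ii), at most $NQ$ values for Rule 3. This proves the size bound.

*Avoidance.* Let $a$, the selectors $z_i\in\mathcal Z_{a_i}$ and the set $I$ be given. Let $u_i$ be a line with which $z_i$ obeys the rules. Since $K/96=q^2/32$, Markov's inequality shows that a uniform line $u$ violates the following conditions with probabilities at most $1/32$, $1/4$ and $1/4$, respectively:
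$$u\ne u_i\ \text{ for all } i,\qquad |\{i:\mathrm{seg}(u_i)=\mathrm{seg}(u)\}|+|I\cap\mathrm{seg}(u)|<b/4,\qquad |I\cap u|<q/8 .$$
Fix a line satisfying all three. Let $A$ consist of the pairs $(\mathrm{seg}(u_i),\sigma_{a_i}|_{\mathrm{seg}(u_i)})$. We define $z$ from $u$, $A$ and $I$.

For Rule 1, fix the restriction of $\sigma_{a'}$ to $\mathrm{seg}(u)$. It differs from that of $\sigma_a$ in at least $b/4$ coordinates. Only the $z_i$ with $\mathrm{seg}(u_i)=\mathrm{seg}(u)$ take values in this segment, and each takes at most one such value for this restriction. So some differing coordinate is unused by the $z_i$ and lies outside $I$.

For Rule 2, fewer than $\kappa b\le q/8$ lines are blocked, and $|I\cap u|<q/8$. By (i), the required coordinate exists. If $z_i(a')\in P_2$, then $z_i(a')$ lies on $u_i$, and $\sigma_{a'}$ agrees with $\sigma_{a_i}$ on $\mathrm{seg}(u_i)$. Thus $u_i$ is blocked, and $z(a')\ne z_i(a')$.

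For Rule 3, the set $I$ and the values $z_i(a')$ exclude at most $q^2/16$ coordinates. The two words differ in at least $q^2/4$ coordinates of $P_3$, so one remains. ∎

### 4.3 The Hard Instance

Take the objects of Lem. 6 and put $t=\lfloor K/1700\rfloor$. Let $E$ be a set of $9t$ new coordinates, and let $K'=K+9t$. The $2K'$ *sites* are the elements of $([K]\cup E)\times\{0,1\}$. Those in $E\times\{0,1\}$ are *escape sites*. Put
$$V(a)=\{(j,\sigma_a(j)):j\in[K]\},\qquad V(a,e)=V(a)\cup(E\times\{e\}).$$
A *request* is a tuple $\omega=(a,z,y,e)$ with $z\in\mathcal Z_a$, $y\in E$ and $e\in\{0,1\}$. It assigns a site to each index:
$$\omega(a)=(y,e),\qquad \omega(a')=\big(z(a'),\sigma_{a'}(z(a'))\big)\in V(a')\setminus V(a)\quad(a'\ne a).$$

For all sites $v$, requests $\omega$ and $a,i,i'\in[R]$, the graph has these vertices:

- in group 1, *hubs* $\mathsf H(v;i,i')$ and *facilities* $\mathsf F(v,a;i,i')$;
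- in group 2, *guards* $\mathsf G(v;i)$, *markers* $\mathsf M(v,a;i,i')$ and *clients* $\mathsf X(\omega;i,i')$.

Group 2 also has $3K'-t$ isolated vertices. The quotas are $k_1=k_2=3K'$. The edges are
$$\begin{aligned}
\mathsf H(v;i,i')&\sim\mathsf G(v;j)\quad(j\ne i), &\qquad \mathsf H(v;i,i')&\sim\mathsf F(v,a;i,j)\quad(j\ne i'),\\
\mathsf M(v,a;i,i')&\sim\mathsf F(v,a;i,i'), & \mathsf X(\omega;i,i')&\sim\mathsf F(\omega(a),a;i,i').
\end{aligned}$$

The secret is a uniform triple $(O,e,\theta)$, where $O$ is a set of $t$ sites and $e$ is a bit. The blocks are as follows.

| block | index | symbol | points generated | planted symbol |
|---|---|---|---|---|
| 1 | $i$ | a set $O'$ of $t$ sites | $\mathsf G(v;i)$ for $v\in O'$ | $O$ |
| 2 | $i$ | $(a,e',\theta')$ | $\mathsf F(v,a;J_1,i)$ with tag $\theta'$, for $v\in V(a,e')$ | $(J_3,e,\theta)$ |
| 3 | $a$ | $e'$ | $\mathsf X((a,z,y,e');J_1,J_2)$ for $z\in\mathcal Z_a$, $y\in E$ | $e$ |

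The tail contains all hubs $\mathsf H(v;J_1,J_2)$, the markers $\mathsf M(v,J_3;J_1,J_2)$ for $v\in V(J_3)$, and the isolated vertices.

**Lemma 7.** *The planted stream has $r^*\le1$. Moreover, let $x$ be a stream point that is not a special facility.*

1. *If $x$ is within $3$ of a special guard at site $v$, then $x$ is a guard or the hub at $v$.*
2. *If $x$ is within $3$ of the streamed marker at $v$, then $x$ is that marker, a guard or facility at $v$, or a client whose request satisfies $\omega(J_3)=v$.*
3. *If $x$ is within $3$ of a streamed client with request $\omega$, then $x$ is a guard or facility at some site $\omega(a)$, the marker at $\omega(J_3)$, or a client whose request $\omega'$ satisfies $\omega'(a)=\omega(a)$ for some $a$.*

*Proof.* Open the $2K'$ hubs, the $K'$ special facilities, the $t$ special guards and the isolated points. This respects both quotas. Every non-special guard or facility is adjacent to the hub at its site. Every streamed marker is adjacent to a special facility. So is every streamed client, since its request has $\omega(J_3)\in V(J_3,e)$. Hence $r^*\le1$.

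For (1), the neighbors of $\mathsf G(v;J_1)$ are hubs at $v$ with first index $i\ne J_1$. Two further steps reach only guards and hubs at $v$, or other vertices with first index $i\neq J_1$. Every streamed hub, facility, marker and client has first index $J_1$.

For (2) and (3), the first step from a streamed marker or client reaches a facility $\mathsf F(v,a;J_1,J_2)$. The second reaches the marker or a client attached to that facility, or a hub $\mathsf H(v;J_1,j)$ with $j\ne J_2$, which is not streamed. The third reaches a guard or facility at $v$, or a facility with indices $(J_1,J_2)$. A streamed facility with these indices is special. ∎

**Theorem 2.** *For infinitely many $k$, every one-pass algorithm with ratio below $4$ and excess $10^{-5}k$ uses $2^{\Omega(\sqrt k/\log k)}$ bits. This holds with $m=2$, $k_1=k_2$, $\alpha\le5$, $\log n=k^{O(1)}$, and points described by $k^{O(1)}$ bits.*

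*Proof.* Here $k=6K'$, so $10^{-5}k\le t$ for large $K$. The size bounds follow from Lem. 6. From $(C,J)$, define:

- $U$, the set of sites at which $C$ has neither a hub nor a guard;
- $\Lambda$, the set of sites outside $V(J_3)$ at which $C$ has a guard or facility, together with the escape sites of the requests of the clients in $C$;
- $(\bar y,\bar e)$, the first escape site outside $\Lambda$, or a fixed escape site if there is none.

Consider three events: (a) $C$ reveals the tag; (b) $|U|\ge t$ and $O\cap U=\emptyset$; (c) $e\ne\bar e$. In the neutral experiment, their probabilities are at most $1/50$, $(1-t/(2K'))^t=o(1)$ and $1/2$. We show that success in the planted experiment implies one of them. Lem. 5 then gives
$$2/3\le0.52+o(1)+3\sqrt{s/R},$$
and hence $s=\Omega(R)$.

Suppose that $C\subseteq S$ has cost at most $3$ and excess at most $t$, and that none of the events occurs. Since (a) fails, $C$ has no special facility. Lem. 7(1) gives $O\cap U=\emptyset$, and so $|U|<t$ because (b) fails.

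The set $C$ contains every isolated point, so it has at most $2t$ other points of group 2. It therefore has at least $2K'-3t$ hubs, and consequently at most $K'+4t$ facilities. By Lem. 7(2), each point of group 2 serves at most one marker. So $C$ has facilities at $K-2t$ or more sites of $V(J_3)$, which leaves at most $15t$ facilities elsewhere. Each non-isolated point of group 2 adds at most one site to $\Lambda$. Hence $|\Lambda|\le17t\le K/96$.

There are $18t$ escape sites, so $(\bar y,\bar e)\notin\Lambda$. Also $\bar e=e$, because (c) fails. Apply Lem. 6 with $a=J_3$, the selectors of the clients in $C$, and the set $I$ of coordinates in $[K]$ that occur in $\Lambda$. Let $z$ be the resulting selector. The client with request $\omega=(J_3,z,\bar y,e)$ is in the stream.

Every site $\omega(a)$ lies outside $V(J_3)\cup\Lambda$, so $C$ has no guard, facility or marker there. Now let $\omega'$ be the request of a client in $C$. It cannot agree with $\omega$ at an escape site, because $(\bar y,e)\notin\Lambda$. It cannot agree with $\omega$ at any other site, because the selectors avoid each other. By Lem. 7(3), our client is at distance at least $4$ from $C$, a contradiction. ∎

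## 5 Streaming Semi-structured Datasets

We now show that Cor. 1 needs both its slack and its superpolynomial time. Both lower bounds hold when the groups arrive one after another, and both use the planted streams of Sec. 4.1.

### 5.1 Small Excess

**Theorem 3.** *Let $t\ge0$ be an integer, and let $k/(t+1)$ be sufficiently large. Every one-pass algorithm for semi-structured streams with ratio below $5$ and excess $t$ uses $2^{\Omega(\sqrt{k/(t+1)})}$ bits. This holds with $m=O(k)$, $\alpha\le5$, $\log n=O(\sqrt k)$, and points described by $O(\sqrt k)$ bits.*

*Proof.* Identify $[R]$ with $\{0,1\}^D$. Let $V=[D]\times\{0,1\}$, and for $a\in\{0,1\}^D$ let $V(a)=\{(j,a_j):j\in[D]\}$. The *upper sites* are the elements of $V$ and two escape sites $*_0,*_1$. The *lower sites* are the pairs $(v,u)$ with $v$ upper and $u\in V$. The graph is given by its edges:
$$\begin{aligned}
\mathsf H(v,u;i)&\sim\mathsf A(v,u;j) &&\text{if } j\ne i,\\
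\mathsf A(v,u;i)&\sim\mathsf F(v;i,i') &&\text{if } u\notin V(i'),\\
\mathsf F(v;i,i')&\sim\mathsf X(a,e';i,i') &&\text{if } v\in V\setminus V(a)\text{ or }v=*_{e'} .
\end{aligned}$$

Call every site other than $*_0,*_1$ *ordinary*. The $\mathsf A$- or $\mathsf F$-vertices at each ordinary site form a group with quota $1$. The $\mathsf F$-vertices at the two escape sites together form one group with quota $1$. The $\mathsf X$-vertices form a group with quota $0$.

For each ordinary site, add an isolated edge joining a *lock* to a *key*. The lock belongs to the group of that site and is always streamed with that group. The keys and the $\mathsf H$-vertices form the last group.

The secret is a uniform pair $(e,\theta)$. The blocks are as follows, each sorted by group.

| block | index | symbol | points generated | planted symbol |
|---|---|---|---|---|
| 1 | $i$ | $(a,\theta')$ | $\mathsf A(v,u;i)$ with tag $\theta'$, for all $v$ and $u\in V(a)$ | $(J_2,\theta)$ |
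| 2 | $i$ | $(a,e',\theta')$ | $\mathsf F(v;J_1,i)$ with tag $\theta'$, for $v\in V(a)\cup\{*_{e'}\}$ | $(J_3,e,\theta)$ |
| 3 | $a$ | $e'$ | $\mathsf X(a,e';J_1,J_2)$ | $e$ |

An ordinary site is *open* if it is a lower site $(v,u)$ with $u\in V(J_2)$ or an upper site in $V(J_3)$. The other ordinary sites are *closed*. The tail consists of all $\mathsf H(v,u;J_1)$ and the keys of the open sites. Its size does not depend on $J$, and we take this size as the quota of the last group. The quotas sum to $O(D^2)$.

We claim that $r^*\le1$. Choose as centers the tail, the locks of the closed sites, and the special $\mathsf A$- and $\mathsf F$-points. This respects the quotas. The tail covers the remaining locks and $\mathsf A$-points. For $i\ne J_2$, the set $V(J_2)\setminus V(i)$ is nonempty, so $\mathsf F(v;J_1,i)$ is adjacent to a special $\mathsf A$-point. Likewise, each $\mathsf X$-point with $a\ne J_3$ is adjacent to a special $\mathsf F$-point. Finally, $x^*=\mathsf X(J_3,e;J_1,J_2)$ is adjacent to the special point at $*_e$.

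Put $V^*=(V\setminus V(J_3))\cup\{*_e\}$. The vertices at distances $1,2,3,4$ from $x^*$ are, respectively, among:

1. $\mathsf F(v;J_1,J_2)$ with $v\in V^*$;
2. $\mathsf X$-vertices, and $\mathsf A(v,u;J_1)$ with $v\in V^*$ and $(v,u)$ closed;
3. $\mathsf F(\cdot\,;J_1,J_2)$, $\mathsf F$-vertices at sites of $V^*$, and $\mathsf H(v,u;i)$ with $i\neq J_1$ and $(v,u)$ closed;
4. $\mathsf X$-vertices, $\mathsf A(\cdot,\cdot\,;J_1)$, and $\mathsf A$-vertices at closed sites.

A solution with cost below $5$ and no excess contains the lock of every closed site. So it contains no other point at a closed site, and it contains no $\mathsf X$-point. To serve $x^*$, it must therefore contain a point with tag $\theta$ or place its one escape center at $*_e$.

Now take $t+1$ disjoint copies of this construction, with separate groups but the same indices, symbols and secret. Choose $D=\Theta(\sqrt{k/(t+1)})$, and bring the total quota up to $k$ with a final group of isolated points. A set with excess at most $t$ has no excess in some copy. Let $\bar e$ be the bit of its escape center in the first such copy, or $0$ if this is undefined.

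Success implies that $C$ reveals the tag or that $\bar e=e$. Lem. 5 gives $2/3\le0.52+3\sqrt{s/R}$, so $s=\Omega(2^D)$. ∎

For $t=o(k/\log^2k)$, this bound is superpolynomial in $k$.

### 5.2 Polynomial Time

We use the following theorem of Dinur et al. (2005), in the bounded-degree form stated by Guruswami and Lee (2017).

> For every $w\ge3$ and $\delta\in(0,1)$, there is a $\Delta$ such that it is NP-hard to distinguish two cases for $w$-uniform hypergraphs of maximum degree $\Delta$. **Yes:** some vertex cover has at most a $(1+\delta)/(w-1)$ fraction of the vertices. **No:** every set with at least a $\delta$ fraction of the vertices contains an edge.

Taking disjoint copies of a hypergraph preserves both cases.

**Theorem 4.** *There is a constant $\epsilon_1>0$ such that, unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time one-pass algorithm has ratio below $5$, excess $\epsilon_1k$, and memory $k^{O(1)}n^{1-\Omega(1)}$ bits. This holds for semi-structured streams with five groups.*

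*Proof.* Reduce one SAT instance to two hypergraphs. For $\mathcal H_1$, use uniformity $4$ and $\delta=1/10$, and let $\Delta_1$ be the degree bound. Put $\beta=1/(100\Delta_1^2)$. For $\mathcal H_2$, use $\delta=\beta$ and a uniformity $w$ with $2/(w-1)\le\beta$, and let $\Delta_2$ be the degree bound.

After taking disjoint copies, identify the vertices of $\mathcal H_2$ with the edges of $\mathcal H_1$, and call these *sites*. Let $\mathcal H_1$ have $N$ vertices and $M\le\Delta_1N$ edges. For vertices $u$ of $\mathcal H_1$, sites $v$ and edges $T$ of $\mathcal H_2$, the graph has the edges
$$\begin{aligned}
\mathsf H(u;i)&\sim\mathsf B(u;j)\quad(j\ne i), &\qquad \mathsf B(u;i)&\sim\mathsf A(u;i,i'),\\
\mathsf A(u;i,i')&\sim\mathsf F(v;i,i',i'')\quad(u\in v), & \mathsf F(v;i,i',i'')&\sim\mathsf X(T;i,i',i'')\quad(v\in T).
\end{aligned}$$
The groups $\mathsf B,\mathsf A,\mathsf F,\mathsf X,\mathsf H$ have quotas $N,\lfloor0.4N\rfloor,\lfloor\beta M\rfloor,0,N$, so $2N\le k\le3N$.

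Each symbol is a tag, and each planted symbol is $\theta$. At index $i$, the three blocks generate all $\mathsf B(u;i)$, all $\mathsf A(u;J_1,i)$ and all $\mathsf F(v;J_1,J_2,i)$, respectively, with that tag. The tail contains all $\mathsf X(T;J_1,J_2,J_3)$, followed by all $\mathsf H(u;J_1)$. Since $n=O(Rk)$, we can choose $R=k^{O(1)}$ so that $s\le10^{-4}R$. The ambient space then has polynomial size.

Run the algorithm on the planted stream. Accept if its output is a subset of $S$ with no special point, cost at most $4$, and excess at most $\epsilon_1k$.

In the Yes case, $r^*\le1$. To see this, open all streamed $\mathsf H$-points, all special $\mathsf B$-points, and the special $\mathsf A$- and $\mathsf F$-points given by the two vertex covers. By Lem. 5, we accept with probability at least $2/3-0.02-0.03>1/2$.

In the No case, consider any $C\subseteq S$ with no special point and excess at most $\epsilon_1k$. Say that a center *affects* a site $v$ in the following situations:

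- it is an $\mathsf A$-point at a vertex $u\in v$;
- it is an $\mathsf F$-point at a site that intersects $v$ in $\mathcal H_1$;
- it is an $\mathsf X$-point whose edge contains a site that intersects $v$ in $\mathcal H_1$ or shares an edge of $\mathcal H_2$ with $v$.

A center within distance $4$ of $\mathsf X(T;J_1,J_2,J_3)$ affects some site of $T$. Indeed, two steps reach only $\mathsf X$-vertices whose edges meet $T$, or $\mathsf A(u;J_1,J_2)$ with $u\in\bigcup T$. The third step reaches special vertices, or $\mathsf F$-vertices at sites containing such a $u$. The fourth reaches special $\mathsf A$-vertices, unstreamed $\mathsf H$-vertices, $\mathsf A$-vertices at such a $u$, or $\mathsf X$-vertices of the listed kind.

If $\epsilon_1\le1/30$, then $C$ has at most $N/2$ $\mathsf A$-points. The remaining vertices of $\mathcal H_1$ contain at least $N/10$ disjoint edges, which can be found greedily. No $\mathsf A$-point affects these sites. The other centers affect at most
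$$4\Delta_1(\beta M+\epsilon_1k)+w(4\Delta_1+w\Delta_2)\epsilon_1k$$
sites. As $4\Delta_1\beta M\le0.04N$, this is at most $N/20$ for a small enough constant $\epsilon_1$.

At least $N/20\ge\beta M$ sites are therefore unaffected, and they contain an edge $T$ of $\mathcal H_2$. The streamed $\mathsf X$-point of $T$ is at distance $5$ from $C$, so we never accept. This places SAT in RP. ∎

## 6 Conclusion

We determined the optimal one-pass ratio for fair $k$-center in general metrics with polynomial memory, both with exact quotas and with a small linear excess. An excess of $\epsilon k$ lowers the ratio from $5$ to $4$, and no further. Unless $\mathrm{NP}=\mathrm{RP}$, this gain requires superpolynomial time. For general $m$, sorting the stream by group cannot replace the slack.

Our algorithm establishes the threshold but is not practical, so we report no experiments. Its memory is doubly exponential in $1/\epsilon$, whereas Thm. 3 gives a lower bound of $2^{\Omega(1/\sqrt\epsilon)}$. Closing this gap remains open, as does the question of whether randomization is necessary.

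## References

Baker, B. S. 1994. Approximation algorithms for NP-complete problems on planar graphs. *J. ACM* 41(1).

Ceccarello, M.; Pietracaprina, A.; and Pucci, G. 2024. Fast and accurate fair $k$-center clustering in doubling metrics. In *WWW*.

Chen, D. Z.; Li, J.; Liang, H.; and Wang, H. 2016. Matroid and knapsack center problems. *Algorithmica* 75.

Chiplunkar, A.; Kale, S.; and Ramamoorthy, S. N. 2020. How to solve fair $k$-center in massive data models. In *ICML*.

Cormode, G.; Dark, J.; and Konrad, C. 2019. Independent sets in vertex-arrival streams. In *ICALP*.

Dinur, I.; Guruswami, V.; Khot, S.; and Regev, O. 2005. A new multilayered PCP and the hardness of hypergraph vertex cover. *SIAM J. Comput.* 34(5).

Guha, S. 2009. Tight results for clustering and summarizing data streams. In *ICDT*.

Guo, L.; Lin, Z.; Jia, C.; and Chen, C. 2025. Improved streaming algorithm for fair $k$-center clustering. arXiv:2510.05937.

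Guruswami, V.; and Lee, E. 2017. Inapproximability of $H$-transversal/packing. *SIAM J. Discrete Math.* 31(3).

Jones, M.; Nguyen, H.; and Nguyen, T. 2020. Fair $k$-centers via maximum matching. In *ICML*.

Kale, S. 2019. Small space stream summary for matroid center. In *APPROX/RANDOM*.

Kleindessner, M.; Awasthi, P.; and Morgenstern, J. 2019. Fair $k$-center clustering for data summarization. In *ICML*.

Kremer, I.; Nisan, N.; and Ron, D. 1999. On randomized one-round communication complexity. *Computational Complexity* 8(1).

Lin, Z.; Guo, L.; and Jia, C. 2024. Streaming fair $k$-center clustering over massive dataset with performance guarantee. In *PAKDD*.

Lin, Z.; Jia, C.; Guo, L.; and Chen, C. 2026. Parameterized and streaming algorithms for Euclidean fair $k$-center clustering. arXiv:2609.06384.

Linial, N. 1992. Locality in distributed graph algorithms. *SIAM J. Comput.* 21(1).

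Thejaswi, S. 2026. On the hardness of approximation of the fair $k$-center problem. arXiv:2602.16688.
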